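# Legitimate Reconstruction Advantage Against a Stronger Eavesdropper: Large-Alphabet Capacity for Two Classes of Markov Sources over Erasure Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legitimate reconstruction advantage (LRA), introduced by Li and Pappas, is the event that the intended receiver reconstructs the current state of a Markov source while an eavesdropper does not. This paper studies the largest achievable LRA probability when the eavesdropper's erasure link is at least as reliable as the legitimate one, so that the secrecy capacity is zero. The links are independent, there is no feedback or shared key, and packet length is unrestricted. All causal encoders and all eavesdropping strategies are allowed. The limit is governed by the bold-play function of gambling theory. For a receiver that holds its last update and accepts no false updates, we give an explicit formula whose error is at most the probability of guessing where the source last jumped. For the uniform-transition source on $N$ states, this error is at most $1/(N-1)$. For sources with boundedly many successors per state, the limit factors into a channel constant and the optimal tracking accuracy, as the stationary probabilities vanish and the eavesdropper's number of guesses then grows. Both limits are achieved by lexicographic secret sharing, which can outperform every uncoded policy by an arbitrarily large factor. The converses rest on a robust Kruskal–Katona inequality with explicit dimension-free constants.

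## I. Introduction

A monitoring link gives its user an advantage in the slots where the legitimate receiver (Bob) knows the current source state and the eavesdropper (Eve) does not. Li and Pappas [1], [2] made this joint event the object of study. In [1] they computed its probability and persistence when the transmitter (Alice) sends plain samples at random times and both receivers use zero-order-hold (ZOH) reconstruction. They left open the effect of source-aware adversaries on transmission design and geofencing.

The joint event is most interesting when Eve has the better link. Classical wiretap theory then gives zero secrecy capacity [3], [4]. LRA nevertheless remains possible, because Eve sometimes misses a packet that Bob receives. Earlier schemes for such links rely on acknowledgments [5], [6]. Without feedback, particular schemes have been analyzed [7]–[9], and [7] lists protection against an eavesdropper who learns the encoding as an open problem. We know of no published result that identifies the best code for the joint event in this regime.

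We therefore ask *(i) how large LRA can be against a stronger eavesdropper who knows the source model and the code*, and *(ii) which codes achieve it*. For independent erasure links without feedback, we make three contributions.

(1) We determine the LRA capacity, up to explicit error terms, for two classes of sources. Theorem 1 is tight for sources whose jumps are hard to predict. It requires either that Bob rarely accept a false update or that Eve have many guesses. Theorem 2 is tight for sources that move locally in a large state space, against an eavesdropper with many guesses.

(2) We identify the codes that achieve these limits. For the first class, Alice repeats each new state in the clear for a prescribed number of slots. She then sends it once more, masked by a pad that was shared over earlier packets in a nested AND/OR pattern. When Eve's link is strictly better, the best pattern is finite, and we bound its depth (Theorem 3).

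(3) We prove the converses through an attack in which Eve runs many replicas of Bob on thinned copies of her packets. Its analysis needs a Kruskal–Katona inequality for functions that need not be monotone (Lemma 3).

Several ingredients are classical. The extremal function is the bold-play function of Dubins and Savage [10]. Its extremality among monotone set families follows from the Kruskal–Katona theorem [11], as used by Ellis, Keller and Lifshitz [12]. The sharing scheme is an instance of that of Benaloh and Leichter [13], and simulating Bob is the usual degradedness argument.

The closest results to Lemma 3 are the removal lemmas of Friedgut and Regev [14] and Lifshitz [15]. They prove stronger structural statements by regularity arguments, with tower-type constants in [14]. We need only a comparison of measures, and obtain it directly with a single-exponential constant.

The error terms are not small for small alphabets, so the two-state source of [1] is not resolved here. Nor is the case of an unrestricted Bob facing a single-guess Eve (Remark 1).

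## II. System Model

### A. Coded Remote Monitoring Model

*1) Source Process:* The source $\{X_t\}$ is a stationary, irreducible, aperiodic Markov chain on $\mathcal N=\mathbb Z_N$, $N\ge2$. It has transition matrix $\mathbf Q=[Q_{ij}]$ and stationary distribution $\mathbf v$. We extend it to all $t\in\mathbb Z$, although the system starts at $t=1$. Let
$$K_t=\max\{k\ge1: X_{t-k+1}=\dots=X_t\}.$$
The slots $t-K_t+1,\dots,t$ form the *current sojourn*.

*2) Encoder:* In slot $t$, Alice forms a packet $Z_t$ from $X_1,\dots,X_t$ and her private randomness. The packet alphabet is finite but arbitrarily large. She may stay idle by choosing the erasure symbol $\bot$. She receives no feedback and shares no secret with Bob.

*3) Erasure Wiretap Channel:* Receiver $r\in\{\mathrm b,\mathrm e\}$ observes $Z_t$ if $H^r_t=1$ and $\bot$ otherwise. The sequences $\{H^{\mathrm b}_t\}$ and $\{H^{\mathrm e}_t\}$ are i.i.d. Bernoulli with parameters $p$ and $q$, respectively. Throughout,
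$$0<p\le q<1 .$$
The source, the two erasure sequences and the three parties' private randomness are mutually independent.

*4) Legitimate Receiver:* From his observations so far and his private randomness, Bob produces $W_t\in\mathcal N\cup\{\bot\}$. A value $W_t\ne\bot$ is an *update*. His reconstruction $\hat X_t$ is his latest update, or a fixed state before the first one. His *false-update rate* is
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[W_t\notin\{X_t,\bot\}].$$
The ZOH receiver of [1] has rate $0$. Allowing rate $1$ permits every causal estimator. A *code* is an encoder together with Bob's decoder.

*5) Adversary Model:* Eve knows the source law and the code. In slot $t$ she outputs a list $\mathcal E_t$ of at most $L$ states, using any causal randomized rule. The case $L=1$ is ordinary reconstruction. Larger lists model a guessing adversary [16].

### B. Legitimate Reconstruction Advantage Metrics

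Let $J[t]=\mathbb 1\{\hat X_t=X_t,\ X_t\notin\mathcal E_t\}$, and let $D[t]$ be the number of consecutive slots with $J=1$ ending at $t$. Following [1], the LRA probability and persistence are
$$\bar J=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,J[t],\qquad \bar D=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,D[t].$$

**Definition 1.** The *LRA capacity* is $C_J(\delta,L)=\sup\inf\bar J$. The supremum is over codes with false-update rate at most $\delta$, and the infimum is over eavesdroppers with list size $L$. The quantity $C_D(\delta,L)$ is defined in the same way from $\bar D$.

Thus $C_J(0,1)$ keeps the metric of [1] and its ZOH rule at Bob, while allowing arbitrary coding and an arbitrary eavesdropper.

## III. General Performance Characterization

We first determine how Bob's chance of success constrains Eve's, and then derive the capacity theorems.

### A. Channel Analysis

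For $\lambda\in[0,1]$ and i.i.d. Bernoulli$(x)$ variables $H_1,H_2,\dots$, with $0<x<1$, define
$$R_\lambda(x)=\Pr\Big[\sum_{i\ge1}(1-H_i)2^{-i}<\lambda\Big].$$
The map $\lambda\mapsto R_\lambda(x)$ is an increasing homeomorphism of $[0,1]$. Conditioning on $H_1$ gives
$$R_{\lambda/2}(x)=xR_\lambda(x),\qquad R_{(1+\lambda)/2}(x)=x+(1-x)R_\lambda(x).\tag{1}$$
In particular, $R_\lambda$ is a polynomial when $\lambda$ is a dyadic rational.

Define $\Lambda:[0,1]\to[0,1]$ by $\Lambda(R_\lambda(p))=R_\lambda(q)$. Then
$$\Lambda(ps)=q\Lambda(s),\qquad \Lambda(p+(1-p)s)=q+(1-q)\Lambda(s).\tag{2}$$
Up to reflection, $\Lambda$ is the success probability of bold play in a primitive casino [10]. Put
$$m(a)=\max_{0\le s\le a}s\,(1-\Lambda(s)),\qquad M=m(1)=\max_{\lambda}R_\lambda(p)\,(1-R_\lambda(q)).$$

**Lemma 1 (Classical Facts [10]–[13]).**

(i) Let $\lambda\in[0,1)$ have $d$ binary digits. A uniform pad in a finite abelian group can be split into $d$ shares, sent in $d$ slots, with the following property. Depending only on its erasure pattern, a receiver either recovers the pad or sees shares that are independent of it. A receiver with success probability $x$ recovers it with probability $R_\lambda(x)$.

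(ii) For $0\le y\le x\le1$,
$$\Lambda(px+(1-p)y)\le q\Lambda(x)+(1-q)\Lambda(y).\tag{3}$$

*Proof:* See Appendix A. ∎

We call the scheme in (i) *$\lambda$-sharing*. Next, let
$$a_k=1-(1-p)^k,\qquad \gamma=\frac{\ln(1-q)}{\ln(1-p)}\ge1,\qquad k^*=\min\Big\{k\ge1: a_k\ge\frac1{1+\gamma}\Big\}.$$

**Lemma 2 (Location of the Maximum).** We have $1-\Lambda(a)\le(1-a)^\gamma$ on $[0,1]$. Moreover, $m(a_k)=a_k(1-q)^k$ for $k<k^*$, and $m(a_k)=M$ for $k\ge k^*$, where
$$M=\max_{\lambda\in[0,1]}\big[a_{k^*-1}+(1-p)^{k^*-1}pR_\lambda(p)\big]\,(1-q)^{k^*-1}\big[1-qR_\lambda(q)\big].\tag{4}$$

*Proof:* See Appendix B. ∎

The erasure patterns on which Bob is correct need not form a monotone family, and Eve cannot tell which subsets of her packets would lead him to the right answer. The next inequality deals with both difficulties. Write $s_+=\max\{s,0\}$ and $\kappa=\min\{p,\,q-p,\,1-q\}$.

**Lemma 3 (Robust Kruskal–Katona Inequality).** Let $p<q$. Let $(B_i,E_i)$, $i\le n$, be i.i.d. pairs equal to $(1,1)$, $(0,1)$, $(0,0)$ with probabilities $p$, $q-p$, $1-q$. For all $f,g:\{0,1\}^n\to[0,1]$ and $\eta\in(0,1)$,
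$$\Lambda\big((\mathbb Ef(B)-\eta)_+\big)+\mathbb Eg(E)\le1+2\eta+e^{r}\,\mathbb E[f(B)g(E)],\qquad r=\kappa^{-3}\eta^{-6}.$$

*Proof:* See Appendix C. ∎

Eve builds a *replica* of Bob by erasing each of her observations independently with probability $1-p/q$ and running Bob's decoder with fresh randomness. Let $\omega$ denote the whole source path and packet sequence. Given $\omega$, each replica has the same law as Bob, and the replicas are jointly independent of him.

For $\ell\ge1$, put $\varepsilon_\ell=0$ if $p=q$, and otherwise
$$\varepsilon_\ell=\min\{1,\ 5\kappa^{-1/2}(\ln\ell)^{-1/6}\}.$$

**Lemma 4 (Replica Attack).** Let $S$ be an event determined by $\omega$, finitely many of Bob's erasure variables, and his private randomness. Let $a=\Pr[S\mid\omega]$, and let $b$ be the probability, given $\omega$, that $S$ holds for none of $\ell$ replicas. Then $ab\le m(a)+\varepsilon_\ell$.

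*Proof:* If $p=q$, then $\Lambda$ is the identity and $b\le1-a$. So let $p<q$, and assume $\varepsilon_\ell<1$, since otherwise there is nothing to prove.

Fix $\omega$, and let $f(h)$ be the probability of $S$ given the erasure pattern $h$. A replica's pattern $B$ and Eve's pattern $E$ are coupled as in Lemma 3. Given $E$, the replicas satisfy $S$ independently, each with probability $F(E)=\mathbb E[f(B)\mid E]$. With $g=(1-F)^\ell$ we have $b=\mathbb Eg$ and
$$\mathbb E[f(B)g(E)]=\mathbb E[F(1-F)^\ell]\le1/\ell.$$
Lemma 3 gives
$$ab\le(a-\eta)_+b+\eta\le m(a)+3\eta+e^r/\ell.$$
Choose $\eta=\kappa^{-1/2}(\tfrac12\ln\ell)^{-1/6}<1$. Then $e^r/\ell=\ell^{-1/2}$ and $3\eta+\ell^{-1/2}\le\varepsilon_\ell$. ∎

The bound does not depend on the number of slots, so it applies to codes with unbounded memory.

### B. Capacity Analysis

For $k\ge1$, define
$$w_k=\sum_jv_j(1-Q_{jj})Q_{jj}^{k-1},\qquad\theta_k=\sum_iv_i\max_{j\ne i}Q_{ij}Q_{jj}^{k-1},\qquad\theta=\sum_{k\ge1}\theta_k .$$
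Here $w_k=\Pr[K_t=k]$. The *jump predictability* $\theta$ is the best probability of guessing $X_t$ from $K_t$ and the state before the last jump. Put
$$\Gamma=\sum_{k\ge1}w_k\,m(a_k)=\sum_{k<k^*}w_k\big(1-(1-p)^k\big)(1-q)^k+M\sum_{k\ge k^*}w_k .$$

**Theorem 1 (Unpredictable Jumps).** Let $\rho_{\max}=\max_jQ_{jj}$. For every source in Section II, every $\delta\in[0,1]$ and every $L\ge1$,
$$\Gamma-L\theta\ \le\ C_J(\delta,L)\ \le\ \Gamma+\theta+\min\Big\{\varepsilon_L,\ \inf_{\ell\ge1}\Big(\varepsilon_\ell+\frac{\ell\delta}{1-\rho_{\max}}\Big)\Big\}.$$
The last term is zero for $\delta=0$, and it tends to zero as $\delta\to0$ or as $L\to\infty$. In particular,
$$|C_J(0,1)-\Gamma|\le\theta .$$

*Proof:* See Appendix D. ∎

The lower bound is achieved by the following *repeat-then-mask code*, where $\lambda$ has $d$ digits and attains or approaches the maximum in (4).

- For every slot $t$, Alice draws a fresh uniform pad $U_t\in\mathbb Z_N$. She $\lambda$-shares it over the $d$ slots ending at $t-k^*$.
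- Besides its shares, packet $t$ has a labeled data field. This field contains $X_t$ if $K_t<k^*$, contains $X_t+U_t$ if $K_t=k^*$, and is blank otherwise.
- Bob updates whenever he can read the data field, so he makes no false updates.

The code depends on $p$ and $q$ but not on $\mathbf Q$.

For random walks and similar sources, $\theta$ is not small, because an old sample confines the current state to a short list. These sources obey a different law with the same channel constant. Let $v_{\max}=\max_iv_i$ and
$$A=\sum_{k\ge0}p(1-p)^k\sum_iv_i\max_j[\mathbf Q^k]_{ij}.\tag{5}$$
This is Bob's best tracking accuracy when every sample is sent and secrecy is ignored.

**Theorem 2 (Local Motion).** Suppose every row of $\mathbf Q$ has at most $\nu$ nonzero entries, where $\nu\ge2$. For all positive integers $\ell,n$ with $L\ge\ell\,\nu^{n^2}$,
$$M(A-Lv_{\max})\ \le\ C_J(1,L)\ \le\ MA+\varepsilon_\ell+\frac4{\sqrt{np}} .$$
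Hence, for fixed $\nu,p,q$, we have $C_J(1,L)-MA\to0$ whenever $L\to\infty$ and $Lv_{\max}\to0$. If the maxima in (5) are attained at $j=i$, the same bounds hold for $C_J(\delta,L)$ for every $\delta$.

*Proof:* See Appendix E. ∎

**Remark 1.** Theorem 1 needs a condition on $\delta$ or $L$. Take the uniform-transition source of Section IV with $N$ even, and group its states into pairs. Alice announces the current pair, and Bob flips a coin within the last pair he received. By symmetry, one guess identifies the member of the pair with probability at most $1/2$. Hence
$$C_J(1,1)\ge \frac{p}{4(1-\rho(1-p))}$$
for every $q$, whereas $\Gamma\le1/(1+\gamma)\to0$ as $q\to1$. This advantage comes from Bob's coin, and it survives even if Eve hears every packet. We do not determine $C_J(1,1)$ for $q>p$.

## IV. Structured-Source Specializations

### A. Uniform-Transition Markov Source

This source, studied in [1], stays in its state with probability $\rho\in(0,1)$ and otherwise jumps to a uniformly chosen other state.

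**Corollary 1.** For the uniform-transition source, $|C_J(0,1)-\Gamma^{\rm UT}|\le1/(N-1)$, where
$$\Gamma^{\rm UT}=(1-\rho)\sum_{k=1}^{k^*-1}\rho^{k-1}\big(1-(1-p)^k\big)(1-q)^k+\rho^{k^*-1}M .$$
If $p\ge1/2$, then $\Gamma^{\rm UT}=M$ for every $\rho$.

*Proof:* Here $w_k=(1-\rho)\rho^{k-1}$ and $\theta=1/(N-1)$. If $p\ge1/2$, then $k^*=1$. ∎

For persistence we obtain bounds, which meet for slow sources.

**Corollary 2.** For the uniform-transition source with $\rho$ and $L$ fixed, every limit point of $(1-p)(1-\rho)\,C_D(0,L)$ as $N\to\infty$ lies in
$$\Big[\frac{pM}{1-\rho(1-p)},\ \Gamma^{\rm UT}\Big].$$
Both endpoints tend to $M$ as $\rho\to1$.

*Proof:* See Appendix F. ∎

### B. Random-Walk Source

**Corollary 3.** Let the source move on the cycle $\mathbb Z_N$ by $\pm1$ with probability $\sigma/2$ each and otherwise stay, where $0<\sigma\le1/2$. For every $\delta$, as $L\to\infty$ and $L/N\to0$,
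$$C_J(\delta,L)\to M\sqrt{\frac p{p+2\sigma(1-p)}} .$$

*Proof:* The matrix $\mathbf Q$ is symmetric and circulant, with eigenvalues $1-\sigma+\sigma\cos(2\pi j/N)\ge0$. The largest entries of $\mathbf Q^k$ therefore lie on the diagonal, and
$$A\to\frac1{2\pi}\int_0^{2\pi}\frac{p\,du}{p+\sigma(1-p)(1-\cos u)}=\sqrt{\frac p{p+2\sigma(1-p)}} .$$
Apply Theorem 2 with $\nu=3$. ∎

## V. Code Optimization

### A. Optimality Analysis

The constant $M$ is defined by a maximum over sharing patterns of unbounded depth. A finite search suffices when Eve's link is strictly better.

**Theorem 3 (Finite Depth).** Let $p<q$ and $c=\min\{\gamma-1,1\}$. If $\max\{p,1-p\}^d<c\,p(1-q)$, then
$$M=\max_{0\le j\le2^d}R_{j/2^d}(p)\,\big(1-R_{j/2^d}(q)\big).$$
The maximum in (4) is also attained at a multiple of $2^{-d}$, where $\lambda=1$ means that no mask is used. The best repeat-then-mask code thus needs at most $d+1$ source symbols and a two-bit label per packet.

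*Proof:* Lemma 2 and the inequality $(1-s)^{\gamma-1}\le1-cs$ give $\Lambda(s)\ge s+cs(1-s)$.

Let $a$ maximize $a(1-\Lambda(a))$, so that $a\ge M\ge p(1-q)$. It lies in an interval $[R_{j/2^d}(p),R_{(j+1)/2^d}(p)]$. Applying (2) $d$ times, we can write
$$a=\alpha+us,\qquad\Lambda(a)=\alpha'+u'\Lambda(s),$$
with $s\in[0,1]$, $0<u\le\max\{p,1-p\}^d$ and $u'>0$. Let $h_0,h_1\le M$ be the values of the objective at the two endpoints of the interval. Then
$$\begin{aligned}M&\le(\alpha+us)(1-\alpha'-u's)-cau's(1-s)\\&=(1-s)h_0+sh_1+u's(1-s)(u-ca).\end{aligned}$$
Since $u<ca$, this forces $s\in\{0,1\}$.

The value $\lambda$ in (4) corresponds to the index $1-2^{1-k^*}+2^{-k^*}\lambda$. When this index is a multiple of $2^{-d}$, so is $\lambda$. ∎

### B. Design Implications

*1) Comparison with Uncoded Transmission:* Consider any policy that sends plain samples to a ZOH receiver, possibly depending on the source history. Suppose Eve also uses ZOH. Conditioning on the number $n$ of transmissions in the current sojourn, and bounding stale coincidences by (7) below, gives
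$$\bar J\le\theta+\max_{n\ge1}\,(1-(1-p)^n)(1-q)^n .$$
For $p=0.9$ and $q=0.95$, the maximum is $0.045$. In contrast,
$$\Gamma=M\ge p^8(1-q^8)>0.144 .$$
For $p=1-x$ and $q=1-x/2$ with $x\to0$, the uncoded maximum tends to zero. Taking $n=\lceil1/x\rceil$ gives $M\ge p^n(1-q^n)\to e^{-1}(1-e^{-1/2})$. The coding gain is therefore unbounded over sources with small $\theta$.

*2) Mixed Patterns:* For $p=0.6$ and $q=0.62$, requiring all of $n$ packets, or any one of $n$ packets, gives at most $0.228$. Requiring one packet and either of two others has $R_{3/8}(x)=x^2(2-x)$ and gives more than $0.236$.

*3) Geofencing:* Eve can discard packets, so the guarantee of a fixed code cannot increase with $q$. The code designed for $q_0\ge p$ therefore guarantees $\Gamma(p,q_0)-L\theta$ at every location with $q\le q_0$, without knowledge of Eve's position. Conversely, no code with $\delta=0$ meets a target $\tau$ at a location where $q\ge p$ and $\Gamma(p,q)+\theta<\tau$.

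## VI. Conclusion

When Eve's independent erasure link is at least as good as Bob's, the bold-play function determines the large-alphabet LRA capacity of two source classes. The capacity is $\Gamma$ for unpredictable jumps, provided that false updates are rare or Eve has many guesses. It is $MA$ for local motion, provided that Eve has many guesses. Lexicographic secret sharing achieves both values. Small alphabets, the value of $C_J(1,1)$ and the exact optimal persistence remain open.

## Appendix A: Proof of Lemma 1

For $\lambda=\sum_{i\le d}\lambda_i2^{-i}$, let
$$\mathcal L_\lambda=\Big\{h\in\{0,1\}^d:\sum_i(1-h_i)2^{-i}<\lambda\Big\}.$$
Equivalently, $h\in\mathcal L_\lambda$ if some $i$ has $\lambda_i=h_i=1$, and $h_j=1$ for every $j<i$ with $\lambda_j=0$. These families are increasing, and they are nested in $\lambda$. The Bernoulli$(x)$ product measure $\mu_x$ satisfies $\mu_x(\mathcal L_\lambda)=R_\lambda(x)$.

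*1) Sharing:* Let $s_1$ be the pad, and proceed through $i=1,\dots,d$. If $\lambda_i=1$, share $i$ is $s_i$, and $s_{i+1}=s_i$. If $\lambda_i=0$, draw $s_{i+1}$ uniformly and independently, and let share $i$ be $s_i-s_{i+1}$. A pattern in $\mathcal L_\lambda$ recovers $s_1$ by a telescoping sum.

For any other pattern, let $i$ be the first position with $\lambda_i=h_i=0$, or $i=d+1$ if there is none. No share $j<i$ with $\lambda_j=1$ is received. Adding a constant to $s_1,\dots,s_i$ preserves the joint law of the $s_j$ and leaves every received share unchanged. The received shares are therefore independent of $s_1$.

*2) Inequality (3):* Order the $k$-subsets of $\{1,\dots,n\}$ by placing $S$ before $T$ when the least element of $S\triangle T$ lies in $S$. The Kruskal–Katona theorem [11] states that, among families of $k$-sets of a given size, an initial segment minimizes the number of $l$-sets containing a member, for each $l\ge k$.

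Let $\mathcal F$ be an increasing family with $\mu_p(\mathcal F)>R_\lambda(p)$, where $\lambda$ is dyadic. View $\mathcal F$ and $\mathcal L_\lambda$ as families of subsets of $\{1,\dots,n\}$ that depend on the first $d$ coordinates. For $d\le k\le l$, the $k$-sets of $\mathcal L_\lambda$ form an initial segment, and the $l$-sets containing one of them are exactly the $l$-sets of $\mathcal L_\lambda$.

For large $n$, $\mathcal F$ has more $\lfloor pn\rfloor$-sets than $\mathcal L_\lambda$, and hence at least as many $\lfloor qn\rfloor$-sets. Letting $n\to\infty$ gives $\mu_q(\mathcal F)\ge R_\lambda(q)$. By continuity, $\mu_q(\mathcal F)\ge\Lambda(\mu_p(\mathcal F))$.

Apply this to the increasing family $(\{1\}\times\mathcal L_\lambda)\cup(\{0\}\times\mathcal L_{\lambda'})$ with $\lambda'\le\lambda$. This proves (3) for $x=R_\lambda(p)$ and $y=R_{\lambda'}(p)$. Continuity gives the general case.

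## Appendix B: Proof of Lemma 2

Let $u=\sup_a[1-\Lambda(a)-(1-a)^\gamma]\ge0$, and recall that $(1-p)^\gamma=1-q$. At $a=p+(1-p)s$, (2) shows that the bracket is at most $(1-q)u$. At $a=ps$,
$$1-\Lambda(a)\le(1-p)^\gamma+(1-s)^\gamma-\big((1-p)(1-s)\big)^\gamma+qu\le(1-ps)^\gamma+qu .$$
The last step uses convexity of $z^\gamma$: the pairs $\{1-p,\,1-s\}$ and $\{1-ps,\,(1-p)(1-s)\}$ have equal sums, and the second is more spread out. Thus $u\le\max\{q,1-q\}\,u$, so $u=0$.

Consequently $a(1-\Lambda(a))\le a(1-a)^\gamma$, with equality at every $a_k$ by (2). The right side increases up to $1/(1+\gamma)$ and decreases afterwards. This gives the value of $m(a_k)$ for $k<k^*$, and shows that $M$ is attained in $[a_{k^*-1},a_{k^*}]$. On this interval write $a=a_{k^*-1}+(1-p)^{k^*-1}ps$. Then (2) gives $1-\Lambda(a)=(1-q)^{k^*-1}(1-q\Lambda(s))$, which is (4).

## Appendix C: Proof of Lemma 3

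*1) A Smooth Function with Slack:* Let $q'=q-\kappa\eta>p$, and let $\tilde\Lambda$ be the function $\Lambda$ for the pair $(p,q')$. By (1), the number $u=\sup_\lambda|R_\lambda(q)-R_\lambda(q')|$ satisfies $u\le\max\{q,1-q\}\,u+\kappa\eta$. Hence $|\Lambda-\tilde\Lambda|\le\eta$.

Put $\phi(s)=\tilde\Lambda(s_+)$ and
$$\psi(a)=\eta a+\mathbb E\,\phi(a-U_1-U_2),\qquad a\in[0,1],$$
where $U_1,U_2$ are independent and uniform on $[0,\eta/2]$. Then $\psi'\ge\eta$ and
$$\psi''(a)=\frac4{\eta^2}\big[\phi(a)-2\phi(a-\eta/2)+\phi(a-\eta)\big]\ge-\frac4{\eta^2}.$$
Moreover, for $x\ge y$,
$$\psi(px+(1-p)y)\le q'\psi(x)+(1-q')\psi(y).\tag{6}$$
The linear term of $\psi$ satisfies (6) because $q'\ge p$. Each translate of $\phi$ satisfies it by convexity of $s_+$, monotonicity of $\tilde\Lambda$, and (3) for $(p,q')$.

*2) A Submartingale:* Let
$$V_i=\psi\big(\mathbb E[f(B)\mid B_1,\dots,B_i]\big)+\mathbb E[g(E)\mid E_1,\dots,E_i]-1-\eta .$$
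We show that $e^{rV_i}$ is a submartingale. Condition on the first $i-1$ pairs. Let $x_1,x_0$ be the two possible values of the first conditional expectation, according to $B_i$. Put $x=px_1+(1-p)x_0$ and $\Delta=|x_1-x_0|$.

The increment $Y=V_i-V_{i-1}$ takes values $Y_{11},Y_{01},Y_{00}$, each with probability at least $\kappa$. The $g$-term has mean zero, so the bound on $\psi''$ gives
$$\mathbb EY=p\psi(x_1)+(1-p)\psi(x_0)-\psi(x)\ge-\frac{\Delta^2}{2\eta^2}.$$

The $g$-term also cancels in the next two combinations. If $x_1\ge x_0$, then (6) gives
$$qY_{11}+(1-q)Y_{00}=q\psi(x_1)+(1-q)\psi(x_0)-\psi(x)\ge(q-q')\big(\psi(x_1)-\psi(x_0)\big)\ge\kappa\eta^2\Delta .$$
If $x_1<x_0$, then
$$qY_{01}+(1-q)Y_{00}=\psi(x_0)-\psi(x)\ge\eta p\Delta\ge\kappa\eta^2\Delta .$$
In both cases some value of $Y$ is at least $\kappa\eta^2\Delta$, so $\mathbb E[Y_+^2]\ge\kappa^3\eta^4\Delta^2$. Since $e^z\ge1+z+z_+^2/2$,
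$$\mathbb Ee^{rY}\ge1-\frac{r\Delta^2}{2\eta^2}+\frac{r^2\kappa^3\eta^4\Delta^2}2=1 .$$

*3) The Endpoints:* Write $f=f(B)$, $g=g(E)$ and $s=\psi(f)-\eta f\in[0,1]$. Since $\phi$ vanishes on $(-\infty,0]$ and $U_1$ has density $2/\eta$, we have $s\le2f/\eta$. Also $V_n\le s+g-1\le sg$. By convexity,
$$e^{rV_n}\le1+e^rsg\le1+2e^rfg/\eta .$$
Therefore
$$1+rV_0\le e^{rV_0}\le\mathbb Ee^{rV_n}\le1+2e^r\,\mathbb E[fg]/\eta .$$
As $r\eta\ge2$, this gives $V_0\le e^r\,\mathbb E[fg]$. Finally, $\psi(a)\ge\tilde\Lambda((a-\eta)_+)\ge\Lambda((a-\eta)_+)-\eta$, which proves the lemma.

## Appendix D: Proof of Theorem 1

Let $\mathcal G$ be a list of at most $L$ states, computed from $(X_s)_{s\le t-k}$ and from variables independent of the source. Conditioning on $X_{t-k}$ and using the Markov property gives
$$\Pr[K_t=k,\ X_t\in\mathcal G]\le L\theta_k .\tag{7}$$
The probability that the current sojourn reaches back to any fixed slot tends to zero as $t\to\infty$. We absorb such events, and the start-up of the code, into $o(1)$ terms.

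*1) Achievability:* Use the repeat-then-mask code, and suppose $K_t=k$. Call a receiver *served* if it has received a clear data field of the current sojourn, or has received the masked field and can recover its pad. The pad's shares precede the sojourn, so the clear slots, the masked slot and the share slots are disjoint.

For each $k$, being served is an event about erasures only. By Lemmas 1 and 2, Bob is served and Eve is not with probability $m(a_k)$, up to an error that vanishes as the dyadic $\lambda$ approaches a maximizer in (4).

A served Bob is correct. Now fix an erasure pattern for which Eve is not served. The only item she may have seen that involves $X_t$ is the masked field. If she has seen it, its pad is uniform and independent of the source and of everything else she sees. Thus, among source paths with $K_t=k$, the law of her observations depends only on $(X_s)_{s\le t-k}$, and (7) applies to her list. Hence
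$$C_J(0,L)\ge\sum_km(a_k)(w_k-L\theta_k)\ge\Gamma-L\theta .$$

*2) Coincidences:* Fix any code with false-update rate at most $\delta$. Let $S_t$ be the event that all of the following hold:

- $\hat X_t=X_t$;
- $H_s^{\mathrm b}=1$ for some slot $s$ of the current sojourn;
- Bob has made an update during the current sojourn.

For $k<t$, define a guess $G_k$. If Bob's last $k$ slots are all erased, $G_k$ is the reconstruction he forms after these $k$ erasures. Otherwise $G_k=\hat X_{t-k}$. This guess satisfies the hypothesis of (7). If $K_t=k$ and Bob is correct but $S_t$ fails, then $X_t=G_k$. Hence Bob is correct outside $S_t$ with probability at most $\theta+o(1)$.

Given $\omega$, the second condition implies $\Pr[S_t\mid\omega]\le a_{K_t}$. Lemma 4 and conditional independence then give
$$\Pr[S_t\text{ holds for Bob and for none of }\ell\text{ replicas}]\le\mathbb E\,m(a_{K_t})+\varepsilon_\ell=\Gamma+\varepsilon_\ell .\tag{8}$$

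*3) An Attack with $L$ Guesses:* Eve lists the reconstructions of $\ell=L$ replicas. She succeeds whenever one of them satisfies $S_t$. By (8), $\bar J\le\Gamma+\theta+\varepsilon_L$.

*4) An Attack with One Guess:* Eve runs $\ell$ replicas and holds the latest update made by any of them, breaking ties arbitrarily. She is correct if some replica satisfies $S_t$ and no replica has made a false update in the current sojourn.

Each replica has the same joint law with the source as Bob. By the Markov property, it makes such a false update with probability at most
$$\sum_{s=1}^{t}\Pr[W_s\notin\{X_s,\bot\}]\,\rho_{\max}^{\,t-s}.$$
The time average of this sum has limit superior at most $\delta/(1-\rho_{\max})$. Together with (8), this gives
$$\bar J\le\Gamma+\theta+\varepsilon_\ell+\frac{\ell\delta}{1-\rho_{\max}}.$$

## Appendix E: Proof of Theorem 2

*1) Achievability:* Use frames of $d$ key slots followed by $T_0$ data slots. In the key slots Alice $\lambda$-shares a fresh uniform pad in $\mathbb Z_N^{T_0}$. In the data slots she sends the samples, each masked by one coordinate of the pad.

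With probability $R_\lambda(p)(1-R_\lambda(q))$, Bob recovers the pad and Eve does not. This event is independent of the source and of the erasures in the data slots. Condition on it, and consider data slot $u$.

Bob outputs the most likely state given his last received sample. He is correct with probability tending to $A$ as $u\to\infty$. Eve's observations are conditionally independent of the current state, given the source before the frame. Her list therefore contains that state with probability at most $L\max_{i,j}[\mathbf Q^{u}]_{ij}$, which tends to $Lv_{\max}$.

Letting $T_0\to\infty$ and optimizing $\lambda$ gives the lower bound. If the maxima in (5) lie on the diagonal, Bob can use ZOH and makes no false updates.

*2) Bob's Accuracy on a Block:* Fix any code, and extend $H^{\mathrm b}$ to all integer times. Let $t-\Theta_t$ be the last slot up to $t$ with $H^{\mathrm b}=1$. Put
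$$I_t=\mathbb 1\{\hat X_t=X_t\},\qquad\pi_t=\max_j[\mathbf Q^{\Theta_t}]_{X_{t-\Theta_t},\,j},\qquad\bar\pi_t=\mathbb E[\pi_t\mid\omega].$$
Then $\mathbb E\bar\pi_t=A$. Let $\mathcal H_t$ be generated by all of $H^{\mathrm b}$, the private randomness of Alice and Bob, and the source up to slot $t-\Theta_t$. Since $\hat X_t$ is $\mathcal H_t$-measurable, $\mathbb E[I_t\mid\mathcal H_t]\le\pi_t$. Thus
$$I_t-\bar\pi_t\le\xi_t+\zeta_t,\qquad\xi_t=I_t-\mathbb E[I_t\mid\mathcal H_t],\quad\zeta_t=\pi_t-\bar\pi_t .$$

For $s<t$, the event $\{\Theta_t<t-s\}$ belongs to $\mathcal H_t$ and fails with probability $(1-p)^{t-s}$. On this event $\xi_s$ is $\mathcal H_t$-measurable, so $\mathbb E[\xi_s\xi_t]\le(1-p)^{t-s}$. Given $\omega$, the variable $\pi_t\mathbb 1\{\Theta_t<t-s\}$ depends only on erasures after slot $s$, and is independent of $\pi_s$. So $\mathbb E[\zeta_s\zeta_t]\le(1-p)^{t-s}$ as well.

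Over a block of $n$ slots, the averages of $\xi_t$ and of $\zeta_t$ therefore have second moments at most $2/(np)$. If $V$ and $\Pi$ denote the block averages of $I_t$ and $\bar\pi_t$, then
$$\mathbb E(V-\Pi)_+\le3/\sqrt{np}.\tag{9}$$

*3) The Attack:* Divide time into epochs, each consisting of $n$ blocks of $n$ slots. Eve runs $\ell$ replicas. In slot $t$ she lists every state reachable in exactly $t-s$ steps from a replica's reconstruction at slot $s$, for each $s\le t$ in the current epoch. The list has at most $\ell\nu^{n^2}\le L$ entries. Once a replica has been correct, Eve succeeds for the rest of the epoch.

Fix an epoch and condition on $\omega$. Let $\alpha_j$ be the probability that Bob is correct at least once in blocks $1,\dots,j$. Let $b_j$ be the probability that no replica is, with $\alpha_0=0$ and $b_0=1$. Lemma 4 gives $\alpha_jb_j\le M+\varepsilon_\ell$.

In block $j$ we have $V_j\le\Pi_j\mathbb 1\{V_j>0\}+(V_j-\Pi_j)_+$, and $\Pi_j\in[0,1]$ is determined by $\omega$. The conditional expected fraction of LRA slots in this block is thus at most
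$$\begin{aligned}b_{j-1}\mathbb E[V_j\mid\omega]&\le\Pi_j\alpha_jb_{j-1}+\mathbb E[(V_j-\Pi_j)_+\mid\omega]\\&\le\Pi_jM+\varepsilon_\ell+(\alpha_j-\alpha_{j-1})+\mathbb E[(V_j-\Pi_j)_+\mid\omega].\end{aligned}$$
Average over $j$ and $\omega$. The differences $\alpha_j-\alpha_{j-1}$ telescope, and (9) yields
$$\bar J\le MA+\varepsilon_\ell+\frac1n+\frac3{\sqrt{np}}\le MA+\varepsilon_\ell+\frac4{\sqrt{np}} .$$

## Appendix F: Proof of Corollary 2

Let $\beta=p+(1-p)\rho$, so that $1-\beta=(1-p)(1-\rho)$. Take $N$ large enough that $\rho$ is the largest entry of $\mathbf Q$.

*1) Upper Bound:* Condition on the entire past and all private randomness. If the next slot is erased, Bob is correct in it with probability at most $\rho$. Overall, he is correct with probability at most $\beta$. Hence, for every code and every eavesdropper,
$$\mathbb E\,D[t]\le\sum_{s\le t}\mathbb E\,J[s]\,\beta^{t-s},$$
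and so $\bar D\le\bar J/(1-\beta)$. Now apply Theorem 1.

*2) Lower Bound:* Alice $\lambda$-shares a single uniform $U\in\mathbb Z_N$ and then sends $X_t+U$ in every slot. Condition on Bob recovering $U$ and Eve not recovering it.

The map $(X,U)\mapsto(X+c,U-c)$ preserves the joint law and the data packets. Thus $X_t$ is uniform given Eve's observations, and she succeeds in any given slot with probability at most $L/N$.

Bob's ZOH reconstruction is correct with limiting probability at least $A_0=p/(1-\rho(1-p))$. Once correct, it stays correct in the next slot with probability $\beta$. So, for each fixed $h$, the conditional probability that $D[t]\ge h$ is at least $A_0\beta^{h-1}-hL/N-o(1)$.

Sum over $h\le h_0$, multiply by $R_\lambda(p)(1-R_\lambda(q))$, and optimize $\lambda$. Letting $N\to\infty$ and then $h_0\to\infty$ gives $\liminf_NC_D(0,L)\ge MA_0/(1-\beta)$.
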